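# THE POWER OF FOUR FUNCTION EVALUATIONS IN NONSMOOTH STOCHASTIC BLACK-BOX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box bilevel optimization models hierarchical problems whose objectives can be accessed only through noisy function values. In single-level optimization with bounded variance, evaluating each random sample at two points already gives the optimal query complexity. We show that bilevel optimization needs four points, and we determine the price of having fewer. Up to logarithmic factors, the number of queries needed to find an $\epsilon$-stationary point in total dimension $d$ is $d\epsilon^{-3}$ with two points per sample, $\min\{d^2\epsilon^{-2},d\epsilon^{-3}\}$ with three, and $d\epsilon^{-2}$ with four or more. A single-loop mirror descent method attains all three rates with a nonsmooth regularizer, improving the cubic dimension dependence of existing three-point methods. The lower bounds apply to all adaptive randomized algorithms and require only $d\gtrsim\log^2(1/\epsilon)$. For two and three points, they hold even if the upper level is noiseless and every lower-level sample is smooth and strongly convex.

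## 1 INTRODUCTION

Bilevel optimization underlies hyper-parameter tuning, data hyper-cleaning and representation learning. We consider the problem

$$\min_{x\in\mathcal X}\ \Phi(x)=f(x,y^*(x))+h(x)\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^{d_1}$, $f$ is smooth and possibly nonconvex, $g$ is strongly convex in $y$, and $h$ is convex and possibly nonsmooth. In the stochastic black-box setting, an algorithm sees only values of random samples $f(\cdot;\xi)$ and $g(\cdot;\zeta)$. Write $d=d_1+d_2$.

A black-box method cancels noise by evaluating one sample at several points. This resource is limited when a sample is a user or a physical trial that can be replayed only a few times. For single-level problems with bounded variance, two points are enough (Duchi et al., 2015; Ghadimi & Lan, 2013; Xia & Yuan, 2026).

The hypergradient of (1) involves second derivatives of $g$, and the smallest formula for a second derivative has three points. BreZOSBA (Anonymous), the starting point of this work, is built on that formula and reports $O(d_1d^2\epsilon^{-2})$ queries. Later three-point methods are also cubic in the dimension, as Table 1 shows. Aghasi et al. (2025) remark that this dependence "seems unimprovable" when second derivatives are estimated. In contrast, their penalty method and the four-point method of Rando & Vaiter (2026) need only $O(d\epsilon^{-2})$ queries. These results leave open whether the difference comes from the algorithms or from the information that three values contain.

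**Table 1:** Stochastic black-box bilevel methods. The third column counts the values of one sample of $g$ in one elementary estimate; some mini-batch versions reuse a sample for several estimates. The last three rows are minimax rates for $d_2=O(d_1)$ and $d_1\gtrsim\log^2(1/\epsilon)$.

| Method | Ref. | Points | Nonsmooth $h$ | Query complexity |
|---|---|---|---|---|
| ZDSBA | Aghasi & Ghadimi (2024) | 3 | no | $\tilde O(d^4\epsilon^{-3})$ |
| BreZOSBA | Anonymous | 3 | yes | $O(d_1d^2\epsilon^{-2})$ |
| ZMDSBA | Aghasi et al. (2025) | 3 | no | $\tilde O(d_2d^2\epsilon^{-2})$ |
| ZOBA | Rando & Vaiter (2026) | 3 | no | $O(d_2d^2\epsilon^{-2})$ |
| HF-ZOBA | Rando & Vaiter (2026) | 4 | no | $O(d\epsilon^{-2})$ |
| Algorithm 1 | this paper | 2 | yes | $\tilde\Theta(d\epsilon^{-3})$ |
| Algorithm 1 | this paper | 3 | yes | $\tilde\Theta(\min\{d^2\epsilon^{-2},d\epsilon^{-3}\})$ |
| Algorithm 1 | this paper | $\ge4$ | yes | $\tilde\Theta(d\epsilon^{-2})$ |

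We answer this question for every number of points. Three-point methods can be improved from cubic to quadratic in $d$. However, every three-point method loses a factor $\min\{d,1/\epsilon\}$ against four points, up to logarithms.

The obstruction is a sign pattern. If three coefficients sum to zero, their signs are $(+,+,-)$ or the reverse. The corresponding combination of function values is therefore a Jensen gap plus a first difference. A random multiple of one convex function perturbs all Jensen gaps at full strength, whatever the dimension. Four values allow the pattern $(+,+,-,-)$, which cancels this noise.

The quadratic rate occurs when $d\le1/\epsilon$, where the usual nonconvex hard functions do not fit. We therefore also construct a smooth binary counter that forces $\tilde\Omega(1/\epsilon)$ successive estimation tasks using polylogarithmically many extra coordinates.

## 2 RELATED WORKS

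### 2.1 Hypergradient Estimation from Function Values

Dagréou et al. (2022) update the upper variable, the lower variable and an auxiliary linear-system variable simultaneously. Huang et al. (2022) use Bregman distances for nonsmooth bilevel problems. BreZOSBA combines these ideas with function-value estimates, and we keep its iteration.

Our estimators also have known origins. The four-point estimator is a version of the one in Rando & Vaiter (2026). The three-point estimator applies the one-point method for quadratics of Shamir (2013) to a second directional derivative. The variance bound for central differences follows the concentration idea of Shamir (2017). The upper bounds are short once these are combined, and the main work of this paper is to prove them optimal.

### 2.2 Lower Bounds for Stochastic Optimization

Carmon et al. (2020) and Arjevani et al. (2023) prove nonconvex lower bounds with chains of hidden random directions. Xia & Yuan (2026) obtain $\Omega(d\epsilon^{-2})$ for single-level function-value queries when $d\gtrsim\epsilon^{-1}\log(1/\epsilon)$, in our convention for $\epsilon$. We borrow their separation of chain coordinates from a workspace that holds a fresh direction at each stage. They also nest chains recursively, in order to enlarge the initial gap. Zhang et al. (2026a) need only logarithmic dimension, but restrict queries, outputs and the objective gap to a ball.

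For bilevel problems with stochastic gradients, $\Omega(\epsilon^{-3})$ was shown by Kwon et al. (2024) for a special oracle, and by Gu et al. (2026) for the standard one. See also Pan & Yang (2026) and Zhang et al. (2026b). We take from Kwon et al. (2024) the idea of storing a hard function in a scalar lower-level solution. These bounds concern gradient oracles and carry no dimension factor.

## 3 PRELIMINARIES

### 3.1 Notations

We write $p=(x,y)\in\mathbb R^d$, and $[\cdot]_x$, $[\cdot]_y$ for the two blocks of a vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $D^q$ is the $q$-th derivative. Constants $C,c>0$ may change between lines. In the upper bounds they depend only on $\ell,\mu,\sigma,\Delta$ below, and in the lower bounds they are absolute. A tilde hides powers of $\log(d/\epsilon)$.

### 3.2 Problem Setting

Let $f=\mathbb E f(\cdot;\xi)$, $g=\mathbb E g(\cdot;\zeta)$ and $F(x)=f(x,y^*(x))$.

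**Assumption 1.** *Both $f$ and $\nabla f$ are $\ell$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *Both $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz on $\mathbb R^d$, and each $g(x,\cdot)$ is $\mu$-strongly convex.*

**Assumption 3.** *The closed convex set $\mathcal X$ and the convex function $h:\mathbb R^{d_1}\to\mathbb R$ are known.*

**Assumption 4.** *The initial point satisfies $x^1\in\mathcal X$, $\Phi(x^1)-\inf_{\mathcal X}\Phi\le\Delta$ and $\|y^1-y^*(x^1)\|\le\Delta$.*

**Assumption 5.** *The samples of $f$ are $C^1$ and those of $g$ are $C^2$. At every point, $\nabla f(p;\xi)$, $\nabla g(p;\zeta)$ and $\nabla^2g(p;\zeta)$ are unbiased and have mean squared error at most $\sigma^2$.*

These follow the assumptions of BreZOSBA. We omit its requirement that $g$ itself be Lipschitz, which is incompatible with strong convexity on $\mathbb R^{d_2}$.

### 3.3 Algorithms with $k$ Points per Sample

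Let $\xi_1,\xi_2,\dots$ and $\zeta_1,\zeta_2,\dots$ be independent samples. A query returns one value $f(p;\xi_i)$ or $g(p;\zeta_i)$. A *$k$-point algorithm* is a randomized algorithm that queries each sample at most $k$ times. It may choose points and indices adaptively, and it may return to an old sample. We allow $2\le k\le\infty$. One point is of no use, since Assumption 5 permits additive constants of arbitrarily large variance.

Given a 1-strongly convex $C^1$ function $\psi$, let $\mathcal B_\psi(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$. Define

$$\mathcal M(x,v)=\arg\min_{x'\in\mathcal X}\Big\{\langle v,x'\rangle+h(x')+\tfrac1\alpha\mathcal B_\psi(x',x)\Big\},\qquad \mathcal G(x)=\frac{x-\mathcal M(x,\nabla F(x))}{\alpha},$$

where $\alpha$ is the constant step size of Theorem 1. If $h=0$, $\mathcal X=\mathbb R^{d_1}$ and $\psi=\frac12\|\cdot\|^2$, then $\mathcal G=\nabla F$.

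Let $Q_k$ be the least query budget with which some $k$-point algorithm guarantees $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon$ on all instances satisfying Assumptions 1–5.

## 4 ZEROTH-ORDER BILEVEL ALGORITHM WITH TWO, THREE OR FOUR POINTS

### 4.1 Estimating Hessian-Vector Products

We use the following standard facts. Let $z^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f$, with derivatives taken at $(x,y^*(x))$.

**Lemma 1.** (Ghadimi & Wang, 2018; Dagréou et al., 2022) *Under Assumptions 1 and 2, $\nabla F(x)=\nabla_1f-\nabla^2_{12}g\,z^*(x)$ and $\|z^*(x)\|\le r_z:=\ell/\mu$. The maps $y^*$, $z^*$ and $\nabla F$ are $L$-Lipschitz, with $L$ depending only on $\ell$ and $\mu$.*

Thus we need only the vector $\nabla^2g(p)\bar z$, where $\bar z=(0,z)$. Let $\eta=\sqrt\epsilon\le1$, let $u$ be uniform on the unit sphere of $\mathbb R^d$, and put

$$\hat\nabla\phi=\frac d{2\eta}\big[\phi(p+\eta u)-\phi(p-\eta u)\big]u .$$

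The gradient estimators are $G_f=\hat\nabla f(\cdot;\xi)$ and $G_g=[\hat\nabla\phi]_y$ with $\phi(x',y')=g(x,y';\zeta)$. For the Hessian-vector product, take independent samples $\zeta,\zeta'$, set $\eta'=\eta/d$, and define

$$H_2=\hat\nabla\,\frac{g(\cdot+\eta\bar z;\zeta)-g(\cdot;\zeta')}{\eta},\qquad H_4=\hat\nabla\,\frac{g(\cdot+\eta\bar z;\zeta)-g(\cdot;\zeta)}{\eta},$$

$$H_3=\frac{d}{2\eta'^2}\Big[g\big(p+\eta'(\bar z+u);\zeta\big)+g\big(p-\eta'(\bar z+u);\zeta\big)-2g(p;\zeta)\Big]u .$$

The estimator $H_k$ evaluates each of its samples at $k$ points. Let $v_2=d/\epsilon$, $v_3=d^2$ and $v_4=d$.

**Lemma 2.** *Under Assumptions 1, 2 and 5, if $\|z\|\le r_z$, then $G_f$, $G_g$ and $H_k$ estimate $\nabla f(p)$, $\nabla_2g(p)$ and $\nabla^2g(p)\bar z$ with bias at most $C\sqrt\epsilon$. Their second moments are at most $Cd$, $Cd(1+\|y-y^*(x)\|^2)$ and $Cv_k$, respectively.*

### 4.2 Single-Loop Mirror Descent

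**Algorithm 1** ($k$-point bilevel mirror descent, $k\in\{2,3,4\}$)

> **Input:** $x^1$, $y^1$, $z^1=0$, number of iterations $T$, batch size $B=\lceil v_k/\epsilon\rceil$.
>
> **For** $t=1,\dots,T$:
> 1. At $(x^t,y^t,z^t)$, form averages $\bar G_f,\bar G_g,\bar H$ of $B$ independent copies of $G_f,G_g,H_k$, all with fresh samples.
> 2. Set $D_x^t=[\bar G_f-\bar H]_x$, $D_y^t=\bar G_g$ and $D_z^t=[\bar H-\bar G_f]_y$.
> 3. Set $x^{t+1}=\mathcal M(x^t,D_x^t)$ and $y^{t+1}=y^t-D_y^t/\ell$.
> 4. Let $z^{t+1}$ be the projection of $z^t-D^t_z/\ell$ onto $\{\|z\|\le r_z\}$.
>
> **Output:** $\hat x$ drawn uniformly from $x^1,\dots,x^T$.

## 5 CONVERGENCE ANALYSIS

Proofs for Sections 4 and 5 are in Appendix A. Write

$$Y_t=\|y^t-y^*(x^t)\|,\quad Z_t=\|z^t-z^*(x^t)\|,\quad s_t=\|x^{t+1}-x^t\|,\quad E_t=\|D_x^t-\nabla F(x^t)\|.$$

Let $e_t$ be the sum of the distances of $\bar G_f,\bar G_g,\bar H$ from their targets in Lemma 2.

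**Lemma 3.** *Under Assumptions 1–5, $\mathbb Ee_t^2\le C\epsilon(1+\mathbb EY_t^2)$, $E_t\le C(e_t+Y_t+Z_t)$, and*

$$Y_{t+1}\le(1-\mu/\ell)Y_t+C(e_t+s_t),\qquad Z_{t+1}\le(1-\mu/\ell)Z_t+C(Y_t+e_t+s_t).$$

*The constants do not depend on $\alpha$.*

**Lemma 4.** *Under Assumptions 1–3, $\|\mathcal G(x^t)\|\le s_t/\alpha+E_t$ and*

$$\Phi(x^{t+1})\le\Phi(x^t)-\Big(\frac1\alpha-\frac{L+1}2\Big)s_t^2+\frac12E_t^2 .$$

**Theorem 1.** *Under Assumptions 1–5, there are constants $\alpha,\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(x^t)\|^2\le C\Big(\frac1T+\epsilon\Big).$$

**Remark 1.** Take $T=\lceil1/\epsilon\rceil$ and rescale $\epsilon$ by a constant. The cost is $O(v_k\epsilon^{-2})$ queries. A three-point algorithm may also use $H_2$, so for all $d_1,d_2$,

$$Q_2=O(d\epsilon^{-3}),\qquad Q_3=O(\min\{d^2\epsilon^{-2},d\epsilon^{-3}\}),\qquad Q_k=O(d\epsilon^{-2})\quad(k\ge4).$$

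## 6 LOWER BOUNDS

All three lower bounds use one random pair $(f,g)$, and only the noise changes. Throughout, $h=0$, $\mathcal X=\mathbb R^{d_1}$, $\psi=\frac12\|\cdot\|^2$, and the initial point is $0$. We take $d_2=1$; further lower-level coordinates are handled by adding half their squared norm to $g$. Proofs are in Appendices B and C.

### 6.1 A Smooth Binary Counter

Let $J$ be an integer larger than an absolute constant. Put

$$\beta=1/J,\qquad b=\lceil\log_2(2J)\rceil,\qquad A_j=(2+10\beta)^{J-j},\qquad r_j=\sqrt{A_j}\qquad(0\le j\le J).$$

Split $x=(x_0,\dots,x_J)$, where $x_0,\dots,x_{J-1}\in\mathbb R^{m_0}$, $x_J\in\mathbb R^m$ and $m\ge d_0:=Jm_0+1$. Let

$$\Omega(v)=\sqrt{1+\|v\|^2},\qquad\rho(v)=\nabla\Omega(v)=v/\Omega(v).$$

Fix three smooth monotone functions with values in $[0,1]$:

- $\Gamma$ is $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$.
- $\varphi$ is $0$ on $(-\infty,\frac1{16}]$ and has $\varphi'\ge1$ on $[\frac18,\frac14]$.
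- $\chi$ is $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

For every binary word $\nu$ of length $j\le J$, draw an independent vector $\theta_\nu$ in the space of $x_j$. Its law is $\mathcal N(0,I/m_0)$ if $j<J$ and $\mathcal N(0,I/m)$ if $j=J$. Words of length $J$ are called *leaves*. The family $\theta$ is *regular* if all these vectors have norm in $[\frac12,2]$. Define

$$a_\nu(x)=\langle\theta_\nu,\rho(x_j/r_j)\rangle,\qquad\Pi_\emptyset=1,\qquad\Pi_{\nu1}=\Pi_\nu\Gamma(a_\nu),\qquad\Pi_{\nu0}=\Pi_\nu(1-\Gamma(a_\nu)).$$

The weights $\Pi_\nu$ of any fixed length up to $J+1$ sum to one. Let $\nu^+=\nu\,0\,1^{\min\{b,J-j\}}$ if $|\nu|=j<J$, and let $\nu^+=\nu$ for a leaf. The counter is $V$, where

$$P=\sum_{j=0}^JA_j\sum_{|\nu|=j}\Big[\Pi_{\nu1}+\beta\,\Pi_\nu\varphi(a_\nu)+\beta\,\Pi_{\nu^+}(2+a_\nu)\Big],\qquad V=P-\frac\beta4\sum_{j=0}^JA_j\Omega(x_j/r_j).\tag2$$

Each block stores one bit. The direction that switches it on depends on all earlier bits, so switching a bit on resets the later ones. The first term in the bracket pays for this reset. The second prevents a bit from resting half on. The third is the carry: it reveals the direction of a bit once the next $b$ bits are on. We limit the carry to $b$ bits because dependence on much finer blocks would destroy smoothness.

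The last bit is always pushed, through the linear terms

$$W=\beta\sum_{|\lambda|=J}\Pi_\lambda a_\lambda .$$

We will move these terms to the lower level. To localize them, set

$$\Lambda(x)=\prod_{j=0}^J\chi\Big(\frac{\|x_j\|^2}{J^6r_j^2}\Big),\qquad\tilde V=V-W+\Lambda W .$$

**Lemma 5.** *If $\theta$ is regular, then $\sum_{|\nu|=i}\|D^q\Pi_\nu\|\le(CJ/r_{i-1})^q$ for $1\le i\le J+1$ and $0\le q\le3$. Moreover,*

$$\|\nabla(V-W)\|\le CJ^22^{J/2},\qquad\|\nabla^2(V-W)\|\le CJ^4,\qquad\sup\tilde V-\tilde V(0)\le C2^J.$$

**Lemma 6.** *If $\theta$ is regular and $\|\nabla\tilde V(x)\|\le\beta/16$, then $\Pi_{1^{J+1}}(x)=1$.*

### 6.2 The Bilevel Instance

Let $\kappa=J^{-5}$ and $\delta=2^{-J/2}J^{-4}$. For each leaf $\lambda$, define the $\mathbb R^m$-valued map

$$\Xi_\lambda(x,y)=\kappa\beta\delta^2\;y\,\chi(y^2/\delta^2)\;(\Lambda\Pi_\lambda)(x/\delta)\;\rho(x_J/\delta).$$

It does not depend on the leaf vectors. The objectives are

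$$f(x,y)=-y-\kappa\delta^2(V-W)(x/\delta),\qquad g(x,y)=\frac{y^2}2-\sum_{|\lambda|=J}\langle\theta_\lambda,\Xi_\lambda(x,y)\rangle .\tag3$$

**Lemma 7.** *If $\theta$ is regular, then $\sum_\lambda\|D^q\Xi_\lambda\|\le\delta^{3-q}$ for $0\le q\le3$, and each $\Xi_\lambda$ is supported in*

$$\mathcal K=\{p:\|p\|\le1,\ \|x_J\|\le R\},\qquad R=2J^3\delta .$$

*Assumptions 1–4 hold with $\ell=3$, $\mu=\frac12$ and $\Delta=1$, and $F(x)=-\kappa\delta^2\tilde V(x/\delta)$.*

### 6.3 Noise That Masks $k$ Points

We leave $f$ noiseless and set $g(p;\zeta)=g(p)+\mathcal E(p;\zeta)$. Call the noise *$(k,\tau)$-masking* if, for every leaf $\lambda$, every finite list of at most $k$ points $p_i$, and all reals $\gamma_i$,

$$\Big\|\sum_i\gamma_i\,\Xi_\lambda(p_i)\Big\|^2\le\tau\operatorname{Var}\Big(\sum_i\gamma_i\,\mathcal E(p_i;\zeta)\Big).\tag4$$

Write $p=(v,w)$, where $w=x_J$ and $v\in\mathbb R^{d_0}$ collects the other coordinates. With independent standard Gaussian coefficients, define

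$$\mathcal E_{\rm cvx}(p)=\frac1{\sqrt{m_0}}\Big[\zeta^{(0)}+\frac{\langle\zeta^{(1)},v\rangle}{\sqrt{d_0}}+\frac{\langle\zeta^{(2)},w\rangle}{\sqrt m}+\zeta^{(3)}\Omega(p)\Big],\qquad\mathcal E_{\rm all}(p)=\frac1{\delta\sqrt m}\sum_\lambda\langle\zeta^{(\lambda)},\Xi_\lambda(p)\rangle .$$

**Lemma 8.** *For regular $\theta$, the noise $\mathcal E_{\rm cvx}$ is $(2,\tau_2)$-masking and $(3,\tau_3)$-masking, and $\mathcal E_{\rm all}$ is $(\infty,\tau_\infty)$-masking, where*

$$\tau_2=Cm_0\,m\delta^4,\qquad\tau_3=Cm_0\,(d_0\delta^2+J^6m\delta^4),\qquad\tau_\infty=m\delta^2 .$$

Masking forces an algorithm to spend order $m^2/\tau$ queries on each leaf vector.

**Lemma 9.** *Fix all vectors other than $\theta_\lambda$, and suppose that one of the Gaussian noises above satisfies (4). Let a $k$-point algorithm observe a bounded number of values $\mathcal E(p;\zeta_i)-\langle\theta_\lambda,\Xi_\lambda(p)\rangle$ and then output a vector $e$ with $\|e\|\le1$. Let $M$ count its queries with $\Xi_\lambda(p)\ne0$. Then*

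$$\mathbb P\Big(\langle\theta_\lambda,e\rangle\ge\tfrac1{16}\ \text{ and }\ M\le2^{-12}m^2/\tau\Big)\le2e^{-m/8192}.$$

### 6.4 Results and Discussion

**Theorem 2.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds. Let $\ell\ge3$, $\mu\le\frac12$, $\sigma\ge1$ and $\Delta\ge1$. If $\epsilon\le\epsilon_0$, $d_1\ge C\log^2(1/\epsilon)$ and $d_2\ge1$, then*

$$Q_2=\tilde\Omega(d_1\epsilon^{-3}),\qquad Q_3=\tilde\Omega(\min\{d_1^2\epsilon^{-2},d_1\epsilon^{-3}\}),\qquad Q_\infty=\tilde\Omega(d_1\epsilon^{-2}).$$

*The bounds hold even if each query to $f$ returns its exact value and gradient. Those for $Q_2$ and $Q_3$ hold even if every sample $g(\cdot;\zeta)$ must satisfy Assumption 2.*

Since $Q_k$ is nonincreasing in $k$, Remark 1 and Theorem 2 give the main result.

**Corollary 1.** *Under the conditions of Theorem 2, if $d_2=O(d_1)$, then*

$$Q_k=\begin{cases}\tilde\Theta(d\,\epsilon^{-3}),&k=2,\\ \tilde\Theta(\min\{d^2\epsilon^{-2},\ d\,\epsilon^{-3}\}),&k=3,\\ \tilde\Theta(d\,\epsilon^{-2}),&4\le k\le\infty.\end{cases}$$

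**Remark 2.** Up to logarithms, the third point helps only when $d<1/\epsilon$, and points beyond the fourth never help. The hard instances for $k\le3$ also meet the stronger assumptions of Aghasi et al. (2025) and Rando & Vaiter (2026). Hence their $O(d\epsilon^{-2})$ rate cannot be attained with fewer than four evaluations of a sample.

## 7 CONCLUSION

We determined, up to logarithms, the query complexity of nonsmooth stochastic black-box bilevel optimization in terms of total dimension, accuracy and the number of evaluations per sample. Four evaluations are necessary and sufficient to match the single-level rate. We have not optimized the logarithms or the dependence on $\ell/\mu$, and the bounds do not match when $d_2\gg d_1$. The lower bound for $k\ge4$ is for Assumption 5, and it does not exclude faster variance-reduced methods for uniformly smooth samples.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

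A. Aghasi and S. Ghadimi. Fully zeroth-order bilevel programming via Gaussian smoothing. arXiv:2404.00158, 2024.

A. Aghasi, J. Kwon, and S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646, 2025.

Anonymous. Query efficient nonsmooth stochastic black-box bilevel optimization with Bregman distance. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. IEEE Transactions on Information Theory, 2015.

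S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

F. Huang, J. Li, S. Gao, and H. Huang. Enhanced bilevel optimization via Bregman distance. NeurIPS, 2022.

J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

M. Rando and S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836, 2026.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

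O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026a.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026b.

## A DETAILED PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 2

Let $\phi$ be a random $C^1$ function independent of $u$, with $\mathbb E\|\nabla\phi(p')\|^2\le M^2$ whenever $\|p'-p\|\le\eta$. By the divergence theorem, $\mathbb E\hat\nabla\phi$ is the average of $\mathbb E\nabla\phi$ over this ball. The function $u\mapsto\phi(p+\eta u)-\phi(p-\eta u)$ is odd. The Poincaré inequality on the sphere, whose constant is $1/(d-1)$, therefore gives

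$$\mathbb E\|\hat\nabla\phi\|^2\le\frac{d^2}{4\eta^2}\cdot\frac{4\eta^2M^2}{d-1}\le2dM^2 .$$

For $G_f$, take $M=\ell+\sigma$. For $G_g$, take $M=\sigma+\ell(\|y-y^*(x)\|+\eta)$. Both biases are at most $\ell\eta$.

For $H_2$ and $H_4$, we have $\mathbb E\nabla\phi(p')=\int_0^1\nabla^2g(p'+s\eta\bar z)\bar z\,ds$. This is within $\ell r_z(1+r_z)\eta$ of $\nabla^2g(p)\bar z$. For $H_2$, take $M=\ell r_z+2\sigma/\eta$. For $H_4$, the integral formula holds for each sample, so we may take $M=(\ell+\sigma)r_z$.

For $H_3$, let $e=\bar z+u$, so that $\|e\|\le1+r_z$. Taylor's formula gives

$$H_3=\frac d2\,u\int_{-1}^1(1-|s|)\,e^\top\nabla^2g(p+s\eta'e;\zeta)\,e\;ds .$$

Its second moment is at most $\frac{d^2}4(\ell+\sigma)^2(1+r_z)^4$. Its mean is within $Cd\eta'=C\eta$ of

$$\tfrac d2\,\mathbb E\big[(e^\top\nabla^2g(p)e)\,u\big]=\nabla^2g(p)\bar z,$$

where we used $\mathbb Euu^\top=I/d$ and the vanishing of odd moments. □

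### A.2 Proof of Lemma 3

The bound on $e_t$ follows from Lemma 2, because $B\ge v_k/\epsilon\ge d/\epsilon$.

We have $\nabla_2g(x^t,y^t)=H(y^t-y^*(x^t))$ for an averaged Hessian with $\mu I\preceq H\preceq\ell I$. Thus

$$\|y^{t+1}-y^*(x^t)\|\le(1-\mu/\ell)Y_t+e_t/\ell .$$

Now replace $y^t$ by $y^*(x^t)$ in the targets of $D^t_x$ and $D_z^t$. Each target changes by at most $\ell(1+r_z)Y_t$. By Lemma 1, the resulting vectors are

$$\nabla F(x^t)-\nabla_{12}^2g\,(z^t-z^*(x^t))\qquad\text{and}\qquad\nabla_{22}^2g\,(z^t-z^*(x^t)).$$

The first gives the bound on $E_t$. Since the projection is nonexpansive and fixes $z^*(x^t)$, the second gives

$$\|z^{t+1}-z^*(x^t)\|\le(1-\mu/\ell)Z_t+C(Y_t+e_t).$$

Finally, $y^*$ and $z^*$ move by at most $Ls_t$ between $x^t$ and $x^{t+1}$. □

### A.3 Proof of Lemma 4

The objective defining $\mathcal M$ is $1/\alpha$-strongly convex, so $\mathcal M(x,\cdot)$ is $\alpha$-Lipschitz. This proves the first claim. Testing the optimality condition for $x^{t+1}$ at $x^t$ gives

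$$\langle D_x^t,x^{t+1}-x^t\rangle+h(x^{t+1})-h(x^t)\le-s_t^2/\alpha .$$

Since $F$ is $L$-smooth, $\Phi(x^{t+1})-\Phi(x^t)\le E_ts_t+(L/2-1/\alpha)s_t^2$. It remains to use $E_ts_t\le(E_t^2+s_t^2)/2$. □

### A.4 Proof of Theorem 1

For a random sequence $X$, write $|X|_T=(\sum_{t\le T}\mathbb EX_t^2)^{1/2}$. When $1/\alpha>(L+1)/2$, all such quantities below are finite, by induction with Lemmas 3 and 4. The triangle inequality and Lemma 3 yield

$$|Y|_T+|Z|_T\le C(1+|e|_T+|s|_T),\qquad|e|_T\le C\sqrt\epsilon\,(\sqrt T+|Y|_T).$$

For small $\epsilon_0$, the last term can be absorbed. Hence $|E|_T^2\le C_1(1+\epsilon T+|s|_T^2)$, with $C_1$ independent of $\alpha$. Summing Lemma 4 gives

$$\Big(\frac1\alpha-\frac{L+1}2\Big)|s|_T^2\le\Delta+\frac{C_1}2\big(1+\epsilon T+|s|_T^2\big).$$

Choose $1/\alpha=(L+C_1+3)/2$. Then $|s|_T^2+|E|_T^2\le C(1+\epsilon T)$, and the first claim of Lemma 4 finishes the proof. □

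## B DETAILED PROOFS FOR THE HARD INSTANCE

We use three elementary bounds:

$$A_0\le e^52^J,\qquad(2+10\beta)^b\le CJ,\qquad\sum_{i>j}A_i\le\frac{A_j}{1+10\beta}.\tag5$$

The derivatives of $\rho$ and of $\chi(\|\cdot\|^2)$ up to order three are bounded independently of the dimension. We call the $j$-th summand of $P$ in (2) its *level $j$*.

### B.1 Proof of Lemma 5

A weight of length $i$ is a product of $i$ factors $\Gamma(a)$ or $1-\Gamma(a)$. For $1\le q'\le3$, a derivative of order $q'$ of any factor has norm at most $(C/r_{i-1})^{q'}$.

The Leibniz rule distributes $q$ derivatives among the factors in at most $(J+1)^q$ ways. Fix one distribution and sum over words, starting from the last letter. An undifferentiated factor sums to one over its letter. A differentiated factor contributes at most twice its bound. This proves the first claim.

Level $j$ involves only the blocks $0,\dots,\min\{j+b,J\}$. By (5), their scales are at least $cr_j/\sqrt J$. The words $\nu^+$ in one level are distinct and have equal length. Thus the $q$-th derivative of level $j$ is at most $CA_j(CJ^{3/2}/r_j)^q$, and this remains true after $W$ is removed from level $J$. The $j$-th term containing $\Omega$ has gradient at most $r_j$ and Hessian at most $1$. Summing over $j$ gives both derivative bounds.

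Finally, $0\le P-(1-\Lambda)W\le(1+5\beta)\sum_jA_j\le C2^J$, and $\Omega$ is smallest at the origin. This bounds the gap. □

### B.2 Proof of Lemma 6

**Step 1: monotonicity.** Regard $P$ as a function of the numbers $a_\nu\in[-2,2]$. Every term involving $a_\nu$ contains the factor $\Pi_\nu$. For $|\nu|=j$, we claim that

$$\beta A_j\big(\Pi_\nu\varphi'(a_\nu)+\Pi_{\nu^+}\big)\le\frac{\partial P}{\partial a_\nu}\le CJA_j\Pi_\nu.\tag6$$

The left side is the contribution of the explicit occurrences of $a_\nu$ in (2). The remaining dependence is through $\Gamma(a_\nu)$, in which $P$ is affine. Raise $\Gamma(a_\nu)$ from $0$ to $1$ with everything else fixed.

- Level $j$ gains at least $(1-4\beta)A_j\Pi_\nu$.
- A level $i>j$ loses at most $(1+5\beta)A_i\Pi_\nu$.
- A level $i<j$ loses nothing. Indeed, if $|\nu'|=i$ and $\nu$ is a proper prefix of $\nu'^+$, then the next letter of $\nu'^+$ is $1$.

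For $\beta\le1/40$, we have $(1-4\beta)(1+10\beta)\ge1+5\beta$. So the net change is nonnegative by (5), which proves the lower bound. For the upper bound, only levels $i\ge j-b$ involve $a_\nu$, and each contributes at most $CA_i\Pi_\nu$. Now apply (5).

**Step 2: the cutoff is inactive.** Suppose $\|x_j\|\ge J^3r_j$ for some $j$. Then $\|\nabla_{x_j}a_\nu\|\le2/(J^3r_j)$ for $|\nu|=j$, and $\|\rho(x_j/r_j)\|\ge\frac12$. We also have $|W|\le1$, $|\partial W/\partial a_\nu|\le C\Pi_\nu$ and $\|\nabla_{x_j}\Lambda\|\le C/(J^3r_j)$. By (6),

$$\|\nabla_{x_j}\tilde V\|\ge r_j(\beta/8-CJ^{-2})>\beta/16,$$

a contradiction. Hence $\tilde V=V$ near $x$.

**Step 3: a pushed bit is on.** Suppose $\Pi_\nu(x)=1$ with $|\nu|=j\le J$, and suppose that $\varphi'(a_\nu)\ge1$ or $\Pi_{\nu^+}=1$. We show that $a_\nu>\frac14$.

The other words of length $j$ have weight zero. Write $\rho=\rho(x_j/r_j)$ and $\Omega=\Omega(x_j/r_j)$. By (6),

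$$\nabla_{x_j}V=\frac{\beta r_j}4\Big[K\,\frac{\theta_\nu-a_\nu\rho}{\Omega}-\rho\Big]\qquad\text{for some }K\ge4.$$

The bracket therefore has norm at most $\frac14$. Decompose $\rho=t\,\theta_\nu/\|\theta_\nu\|+\rho^\perp$ orthogonally, and let $K'=K\|\theta_\nu\|/\Omega$. The two components of the bracket give

$$|K'(1-t^2)-t|\le\tfrac14,\qquad|1+K't|\,\|\rho^\perp\|\le\tfrac14 .$$

Since $|t|<1$, the first inequality implies $t>-\frac14$. If $t\le\frac12$, it also implies $K'\le1$, and then the second gives $\|\rho^\perp\|\le\frac13$. In that case $\Omega^{-2}=1-\|\rho\|^2\ge23/36$, so $K'\ge2/\Omega>1$, a contradiction. Thus $t>\frac12$ and $a_\nu=t\|\theta_\nu\|>\frac14$.

**Step 4: all bits are on.** By Step 3, a word $\nu$ of weight one has $a_\nu\notin[\frac18,\frac14]$. So one of $\nu0$ and $\nu1$ has weight one. Starting from the empty word, we obtain a word $\omega$ of length $J+1$ with $\Pi_\omega=1$.

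If $\omega$ contains a zero, write $\omega=\nu01\cdots1$ at its last zero. Then $\nu^+$ is a prefix of $\omega$, so $\Pi_{\nu^+}=1$. Step 3 gives $\Gamma(a_\nu)=1$, contradicting $\Pi_{\nu0}=1$. □

### B.3 Proof of Lemma 7

Lemma 5 and the Leibniz rule give $\sum_\lambda\|D^q\Xi_\lambda\|\le C\kappa J^3\delta^{3-q}\le\delta^{3-q}$. On the support of $\Xi_\lambda$, we have $|y|\le2\delta$ and $\|x_j\|\le2J^3r_j\delta$. Hence $\|x_J\|\le R$ and $\|p\|^2\le CJ^62^J\delta^2\le1$.

The sum in (3) has Hessian at most $2\delta$ and third derivative at most $2$. This gives Assumption 2. For $|y|\le\delta$,

$$g(x,y)=y^2/2-y\,\kappa\delta^2(\Lambda W)(x/\delta).$$

The point $\kappa\delta^2(\Lambda W)(x/\delta)$ lies inside this interval and is stationary, so it equals $y^*(x)$. The formula for $F$ follows, and $y^*(0)=0$.

By Lemma 5, we have $\|\nabla_xf\|\le C\kappa\delta J^22^{J/2}\le1$ and $\|\nabla^2f\|\le C\kappa J^4\le1$. The initial gap is at most $C\kappa\delta^22^J\le1$. □

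## C DETAILED PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Lemma 8

The claim for $\mathcal E_{\rm all}$ follows by keeping only the term $\lambda$ in the variance.

For $\mathcal E_{\rm cvx}$, write $\Xi=\Xi_\lambda$ and $\mathcal L\phi=\sum_i\gamma_i\phi(p_i)$. Then

$$m_0\operatorname{Var}(\mathcal L\mathcal E_{\rm cvx})=(\mathcal L1)^2+\frac{\|\mathcal Lv\|^2}{d_0}+\frac{\|\mathcal Lw\|^2}m+(\mathcal L\Omega)^2 .$$

Since $d_0\le m$, it suffices to prove

$$\|\mathcal L\Xi\|\le C\delta^2\big(|\mathcal L1|+\|\mathcal Lp\|\big)\qquad(k=2),\tag7$$

$$\|\mathcal L\Xi\|\le C\delta\big(|\mathcal L1|+\|\mathcal Lv\|+|\mathcal L\Omega|\big)+C\delta R\,\|\mathcal Lw\|\qquad(k=3).\tag8$$

If no $p_i$ lies in $\mathcal K$, then $\mathcal L\Xi=0$. Otherwise, subtract $\mathcal L1$ from the coefficient of a point in $\mathcal K$. This changes $\mathcal L\Xi$ by at most $\delta^3|\mathcal L1|$, and it changes $\mathcal Lp$ and $\mathcal L\Omega$ by at most $2|\mathcal L1|$. As $\delta\le R\le1$, we may therefore assume $\mathcal L1=0$. Now (7) holds because $\Xi$ is $\delta^2$-Lipschitz.

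Let $k=3$. Unless all coefficients vanish, one of them has the sign opposite to all other nonzero ones. After scaling,

$$\mathcal L\phi=\mathbb E\phi(U)-\phi(p_0),$$

where $p_0$ is one of the three points and $U$ is a random choice between the other two. Define the Taylor remainders

$$\mathcal R(p)=\|\Xi(p)-\Xi(p_0)-D\Xi(p_0)(p-p_0)\|,\qquad\mathcal B(p)=\Omega(p)-\Omega(p_0)-\langle\nabla\Omega(p_0),p-p_0\rangle .$$

We claim that there is a number $K$, depending on $p_0$, such that

$$\mathcal R\le K\mathcal B\ \text{ everywhere},\qquad K\le24\delta,\qquad K\|\nabla_w\Omega(p_0)\|\le48\delta R.\tag9$$

The function $\Omega$ is convex, and $\nabla^2\Omega\succeq\Omega^{-3}I\succeq I/12$ on the ball of radius $2$. Also $\|\nabla_w\Omega(p_0)\|\le\min\{1,\|w_0\|\}$, where $p_0=(v_0,w_0)$.

*Case $\|w_0\|\le2R$.* By Lemma 7, $\|D^2\Xi[e,e]\|\le12\delta\,D^2\Omega[e,e]$ at every point and for every $e$. Integration along a segment gives (9) with $K=12\delta$.

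*Case $\|w_0\|>2R$.* Here $\Xi$ vanishes near $p_0$, so $\mathcal R=\|\Xi\|$. Put $t=\min\{1,\|w_0\|/2\}\ge R$. For $p\in\mathcal K$, write $p_0=p+re$ with $\|e\|=1$ and $r\ge t$. Then

$$\mathcal B(p)=\int_0^rs\,D^2\Omega(p+se)[e,e]\,ds\ge t^2/24 .$$

Outside $\mathcal K$, we have $\mathcal R=0\le\mathcal B$. Since $\|\nabla_w\Omega(p_0)\|\le2t$, the choice $K=24\delta^3/t^2$ satisfies (9).

Finally, $\mathbb E\mathcal B(U)=\mathcal L\Omega-\langle\nabla\Omega(p_0),\mathcal Lp\rangle$. Therefore

$$\|\mathcal L\Xi\|\le\delta^2\|\mathcal Lp\|+K\,\mathbb E\mathcal B(U)\le\delta^2\|\mathcal Lp\|+24\delta\big(|\mathcal L\Omega|+\|\mathcal Lv\|\big)+48\delta R\,\|\mathcal Lw\|,$$

which proves (8). □

### C.2 Proof of Lemma 9

Fix the algorithm's internal randomness. The observations are adaptively chosen linear functionals of one Gaussian vector, consisting of $\theta_\lambda$ and the noise coefficients. By successive Gaussian conditioning, the law of $\theta_\lambda$ after $t$ observations is $\mathcal N(\bar\theta_t,\,I/m-S_t)$, where $0\preceq S_t\preceq I/m$.

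The matrix $S_t$ is the one obtained by treating the realized queries as fixed. It is determined before the $t$-th reply. Given the past, $\bar\theta_t-\bar\theta_{t-1}\sim\mathcal N(0,S_t-S_{t-1})$. We drop the index at the final time.

Let $X$ be the matrix with rows $\Xi_\lambda(p_i)^\top$, and let $\Sigma$ be the noise covariance for the realized queries. Grouping rows by sample makes $\Sigma$ block diagonal, and (4) says that $X_sX_s^\top\preceq\tau\Sigma_s$ for each sample $s$. In particular, the range of $X$ lies in that of $\Sigma$. With $\dagger$ denoting the pseudoinverse,

$$S=m^{-2}X^\top(\Sigma+XX^\top/m)^\dagger X\preceq m^{-2}\sum_sX_s^\top\Sigma_s^\dagger X_s .$$

Each summand has norm at most $\tau$, and its rank is at most the number of nonzero rows of $X_s$. Hence

$$\operatorname{tr}S\le M\tau/m^2.\tag{10}$$

We now use the method of mixtures (see Abbasi-Yadkori et al., 2011). For each fixed vector $a$, the process $\exp(\langle a,\bar\theta_t\rangle-\frac12a^\top S_ta)$ is a martingale with mean one. Averaging over $a\sim\mathcal N(0,mI)$ gives

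$$1=\mathbb E\Big[\det(I+mS)^{-1/2}\exp\big(\tfrac12\bar\theta^\top(I/m+S)^{-1}\bar\theta\big)\Big]\ge\mathbb E\exp\Big(\frac m4\|\bar\theta\|^2-\frac m2\operatorname{tr}S\Big).$$

By (10) and Markov's inequality, the event $\{\|\bar\theta\|\ge\frac1{32},\ M\le2^{-12}m^2/\tau\}$ has probability at most $e^{-m/8192}$.

Given the observations, $\langle\theta_\lambda-\bar\theta,e\rangle$ is a centered Gaussian with variance at most $1/m$. It exceeds $\frac1{32}$ with probability at most $e^{-m/2048}$. Adding the two probabilities proves the lemma. □

### C.3 Proof of Theorem 2

**Parameters.** Let $J$ be the largest integer with $2^{-J}J^{-20}\ge512\epsilon$. Then $2^J=\Theta(\epsilon^{-1}J^{-20})$ and $\delta^2=\Theta(\epsilon J^{12})$. Set $m_0=\lceil C_0\log(d_1/\epsilon)\rceil$ for a large absolute constant $C_0$, and set $m=d_1-Jm_0$. The hypothesis on $d_1$ ensures $d_0\le d_1/2\le m$.

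Use $\mathcal E_{\rm cvx}$ for $k\in\{2,3\}$ and $\mathcal E_{\rm all}$ for $k=\infty$. Put

$$n=\lfloor2^{-12}m^2/\tau_k\rfloor,\qquad N=2^{J-1}n .$$

Since $\delta^4\le\tau_k\le Cm^2\delta^2$, we have $n\ge1$ and $N\le(d_1/\epsilon)^3$. By Lemma 8, $N$ has the order claimed in the theorem in each of the three cases.

Consider an algorithm with $N-1$ queries, and count its output as an $N$-th query. We may assume that it is defined, and respects the limit $k$, on every sequence of replies. Below, $a_\nu$ and $\Pi_\nu$ at a query $(x,y)$ are evaluated at $x/\delta$.

**Stages.** At least $2^J(1-J2^{-b})\ge2^{J-1}$ leaves contain no run of $b$ ones. List $2^{J-1}$ of them in increasing lexicographic order. Assign $n$ consecutive queries, called a *stage*, to each.

A word $\nu$ is a *guard* of $\lambda$ if $\nu0$ is a prefix of $\lambda0$. In particular, $\lambda$ is its own guard. A word lies *to the right* of $\lambda0$ if the two disagree somewhere and it has a $1$ at the first disagreement. A query in stage $\lambda$ is *early* if $a_\nu\ge\frac1{16}$ for some guard $\nu$ of $\lambda$.

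**What a query reveals.** Near a query of stage $\lambda$ that is not early, we have:

1. $\Gamma(a_\nu)=\varphi(a_\nu)=0$ for every guard $\nu$.
2. $\Pi_\omega=0$ for every $\omega$ to the right of $\lambda0$, since $\omega$ extends $\nu1$ for some guard $\nu$.
3. $\Pi_{\nu^+}=0$ for every guard $\nu\ne\lambda$.

To see the third statement, note that $\nu^+$ is not a prefix of $\lambda0$. Either it has length $J+1$ and ends in $1$, or it has length at most $J$ and contains $b$ consecutive ones. All its letters after $\nu0$ are ones, so it lies to the right of $\lambda0$.

Now let $\nu$ be a guard of $\lambda$, or a word to the right of $\lambda0$. By statements 1–3, replacing $\theta_\nu$ by $0$ leaves $f$ unchanged near the query. If $|\nu|<J$, it also leaves all the maps $\Xi_{\lambda'}$ unchanged there, and hence also $g$ and the noise.

**Early queries are unlikely.** Fix a time $t$ in stage $\lambda$ and a guard $\nu$ of $\lambda$. Let $\mathcal A_{t,\nu}$ be the event that $\theta$ is regular, no query before time $t$ is early, and $a_\nu\ge\frac1{16}$ at query $t$. For every stage $\lambda'\le\lambda$, the word $\nu$ is either a guard of $\lambda'$ or to the right of $\lambda'0$. So the preceding paragraph applies to all queries before time $t$.

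Suppose $|\nu|<J$. On $\mathcal A_{t,\nu}$, query $t$ agrees with that of the run in which $\theta_\nu$ is replaced by $0$. That run is independent of $\theta_\nu$, and $\|\rho\|\le1$. Therefore $\mathbb P(\mathcal A_{t,\nu})\le e^{-m_0/512}$.

Suppose $\nu=\lambda$. On $\mathcal A_{t,\lambda}$, query $t$ agrees with that of the run in which $\theta_\lambda$ is replaced by $0$ in $f$ only. Condition on all other vectors, which may be assumed to have norms in $[\frac12,2]$. The maps $\Xi_{\lambda'}$ and the noise do not involve $\theta_\lambda$, so Lemma 8 applies. After known terms are subtracted, this run is the experiment of Lemma 9, with $e=\rho(x_J/\delta)$ taken at query $t$. By statement 2, $\Xi_\lambda$ vanishes at all queries of previous stages on $\mathcal A_{t,\lambda}$, so $M\le n$. Therefore $\mathbb P(\mathcal A_{t,\lambda})\le2e^{-m/8192}$.

The family $\theta$ fails to be regular with probability at most $2^{J+2}e^{-cm_0}$. Take a union bound over this event and the at most $N(J+1)$ events $\mathcal A_{t,\nu}$. For large $C_0$, with probability at least $0.9$, the family is regular and no query is early.

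On this event, statement 2 gives $\Pi_{1^{J+1}}=0$ at the output. Lemmas 6 and 7 then give

$$\|\nabla F(\hat x)\|^2>(\kappa\delta\beta/16)^2=2^{-J}J^{-20}/256\ge2\epsilon.\tag{11}$$

**Admissibility of the noise.** For $\mathcal E_{\rm all}$ and regular $\theta$, Minkowski's inequality and Lemma 7 give

$$\big(\mathbb E\|D^q\mathcal E_{\rm all}\|^2\big)^{1/2}\le\delta^{-1}\sum_\lambda\|D^q\Xi_\lambda\|\le1\qquad(q=1,2).$$

Thus Assumption 5 holds.

For $\mathcal E_{\rm cvx}$, condition each sample on the event

$$\max\Big\{|\zeta^{(0)}|,\ \frac{\|\zeta^{(1)}\|}{\sqrt{d_0}},\ \frac{\|\zeta^{(2)}\|}{\sqrt m},\ |\zeta^{(3)}|\Big\}\le\frac{\sqrt{m_0}}{20}.$$

This event is symmetric, so the noise stays centered. Its complement has probability at most $Ce^{-cm_0}$. At most $N$ samples are used, so conditioning changes the law of the run by at most $0.1$ in total variation.

We have $\|D\Omega\|,\|D^2\Omega\|\le1$ and $\|D^3\Omega\|\le3$. The first three derivatives of the conditioned noise are therefore bounded by $3/20$. Assumption 5 holds, and by Lemma 7 every sample satisfies Assumption 2 with $\ell=3$ and $\mu=\frac12$.

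In all cases, with probability at least $0.8$, the family $\theta$ is regular and (11) holds. By averaging, there is a fixed regular $\theta$ for which (11) has probability at least $0.8$. On that admissible instance, $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon$. Hence $Q_k\ge N$. □
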